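\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newmdtheoremenv{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}

\title{Exact tensor completion without dual certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Potechin and Steurer (2017) that a 3-tensor with $r$ orthogonal, incoherent components in $\R^n$ can be completed exactly, in polynomial time, from $r\cdot\tilde O(n^{1.5})$ random entries.
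The proof covers all ranks $r\le n$ and arbitrary coefficients, and it applies directly to their degree-4 semidefinite program.

We construct no dual certificate and compute no trace moments.
Instead we measure the error of the program in a weighted $\ell_1$ norm.
For this norm, a single Rademacher complexity bound shows that every nonzero error the program could make is visible in the sample.
\end{abstract}

\section{Introduction}

Completion problems ask to reconstruct a structured array from a small fraction of its entries.
For matrices the answer is well known: nuclear norm minimization recovers an incoherent $n$-by-$n$ matrix of rank $r$ from $r\cdot\tilde O(n)$ random entries \cite{CR09,Gro11,Rec11}.
For 3-tensors, Barak and Moitra \cite{BM16} obtained approximate recovery from about $n^{1.5}$ entries by a sum-of-squares relaxation.
Potechin and Steurer \cite{PS17} then showed that $r\cdot\tilde O(n^{1.5})$ entries suffice for exact recovery if the $r$ components are orthogonal and incoherent.

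Each of the usual ways to analyze tensor completion has a cost:
\begin{enumerate}
\item Arguments based on Rademacher complexity \cite{BM16,FR19} are direct, but they leave an error that decays only polynomially in the sample size.
\item Analyses of iterative algorithms \cite{JO14,LM20} reach exact recovery, but their sample bounds involve higher powers of $r$ and the ratio of the largest to the smallest coefficient.
\item Dual certificates \cite{PS17,KP20} avoid both losses, but they are hard to analyze.
The certificate of \cite{PS17} is built in many rounds by the golfing scheme \cite{Gro11}, and several trace moment calculations are needed to control it.
(See \cite{RSS18} for an exposition. The work \cite{KP20} extends the method to random overcomplete tensors.)
\end{enumerate}

In this work, we prove the theorem of \cite{PS17} by an argument of the first kind.
Apart from the solvability of semidefinite programs, we quote only the matrix Bernstein inequality and the Chernoff bound.

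\paragraph{Earlier ideas used here.}
The algorithm, the projector $P$ below, and the idea of tracking both entries and partial sums of squares of a tensor come from \cite{PS17}.
The spectral quantity $N(Z)$ appears in \cite{BM16,PS17} and goes back to refutation algorithms for random 3-SAT.
Abascal, Guruswami and Kothari \cite[Section~2.3]{AGK21} observed that it can be bounded by applying matrix Bernstein to the independent slices of a tensor, and Section~\ref{sec:norm} follows them.

The closest earlier analysis is that of Foster and Risteski \cite{FR19}.
Building on \cite{YZ16,PS17}, they prove a subgradient inequality for a degree-6 relaxation and combine it with Rademacher complexity to bound the squared prediction error.
Our Lemma~\ref{lem:gap} is an inequality of the same type for degree 4.
We prove it by the random partition trick from decoupling theory \cite{BT87}.

Our sampling argument adapts Talagrand's proof that subspaces of $L_1$ can be sparsified \cite{Tal90}, in the elementary form of Cohen and Peng \cite{CP15}, from a subspace to the cone of possible errors.
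The geometric series that defines our weights is the Rubio de Francia iteration \cite{RdF84}.
We are not aware of an earlier proof of exact completion along these lines.

\subsection{Results}

We use the definitions of \cite{PS17}.
A tensor $X\in\R^n\otimes\R^n\otimes\R^n$ is \emph{orthogonal of rank $r$} if
\begin{equation}\label{eq:X}
  X=\sum_{i=1}^r\lambda_i\cdot u_i\otimes v_i\otimes w_i
\end{equation}
for positive $\lambda_i$ and orthonormal sets $\{u_i\},\{v_i\},\{w_i\}$.
It is \emph{$\mu$-incoherent} if every coordinate of these $3r$ vectors has square at most $\mu/n$.

\begin{theorem}[main]\label{thm:main}
There are an absolute constant $C$ and a polynomial-time algorithm with the following guarantee.
Let $X$ be orthogonal of rank $r$ and $\mu$-incoherent, let $k\ge1$ be an integer, and let $\Omega\subseteq[n]^3$ be a uniformly random set of size
\[
  m\ge Ck\cdot r\mu^3n^{1.5}\log^2n\,.
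\]
Given the entries of $X$ in $\Omega$, the algorithm outputs $X$ with probability at least $1-2^{-k}$.
\end{theorem}

The choice $k=\lceil\log^2n\rceil$ gives $r\cdot\mu^{O(1)}\cdot\tilde O(n^{1.5})$ entries and failure probability $n^{-\omega(1)}$, which is Theorem~1.1 of \cite{PS17}.\footnote{That theorem leaves the exponents of $\mu$ and $\log n$ unspecified, and we have not optimized them. The intermediate norm bounds of \cite{PS17} are stated with smaller powers of $\mu$.}
As in that work, the running time is polynomial in $n$ and the bit complexity of $X$, and noise in the observations is amplified by at most a polynomial factor.
We verify both points in Appendix~\ref{sec:precision}.

\section{Techniques}

Let $X'$ be the output of the semidefinite program and let $\Delta=X'-X$.
We know that $\Delta$ vanishes on $\Omega$ and want to conclude that $\Delta=0$.
Let $S=\sum_i u_i\otimes v_i\otimes w_i$, let $P$ be the projector onto the tangent space of the rank-$r$ tensors at $X$, and let $P^\perp=\Id-P$.

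\paragraph{The possible errors.}
The objective value of $X'$ is at most that of $X$.
We deduce that
\[
  \iprod{Z,P^\perp\Delta}\le27\,N(Z)\cdot|\iprod{S,\Delta}|\qquad\text{for every tensor $Z$,}
\]
where $N(Z)^2$ is the spectral norm of a matrix that is quadratic in $Z$.
Now choose positive weights $\theta_s\ge|S_s|$ for $s\in[n]^3$ and put $\norm{\Delta}_\theta=\sum_s\theta_s|\Delta_s|$, so that $|\iprod{S,\Delta}|\le\norm\Delta_\theta$.
Both inequalities are homogeneous in $\Delta$.
Hence we may rescale any nonzero error to have $\norm\Delta_\theta=1$.

\paragraph{Why the sample detects every error.}
It now suffices to show that the sample estimates $\norm\Delta_\theta$ up to an additive $1/2$, simultaneously for all rescaled errors.
The absolute value is Lipschitz on the whole real line.
So, unlike for the squared loss, we can apply the contraction principle without any bound on the entries of $\Delta$.
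It reduces the task to bounding $\iprod{W,\Delta}$, where $W$ is a randomly signed, rescaled sample of the weights.
We split this inner product as
\[
  \iprod{W,\Delta}=\iprod{PW,\Delta}+\iprod{W,P^\perp\Delta}\le\max_s\frac{|(PW)_s|}{\theta_s}+27\,N(W)\,.
\]
The right-hand side does not involve $\Delta$, and $W$ has independent entries.
Bernstein's inequality bounds both terms.

\paragraph{Choosing the weights.}
Constant weights would lose a factor of $r$ in the sample size, because the largest entry of $S$ can exceed the root mean square entry by a factor of $\sqrt r$.
We therefore start from the squared weights $S_s^2$ plus a small constant.
Then we enlarge them until the variance of $(PW)_s$ is small compared to $\theta_s^2$ for every $s$.
This step is deterministic, and the algorithm never sees the weights.

\section{Preliminaries}

We assume $n\ge2$ and $r\ge1$, which forces $\mu\ge1$.
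Logarithms are in base 2, and constants in $O(\cdot)$ are absolute.
We index entries by $s,t\in[n]^3$ or by triples $abc$.
A \emph{line} is a subset of $[n]^3$ obtained by fixing two of the three indices.
For a tensor $Z$, the matrix $Z_a=(Z_{abc})_{b,c}$ is its $a$-th \emph{slice}, and $Z_\Omega$ is obtained by setting the entries outside $\Omega$ to zero.
We write $\norm\cdot$ for the Euclidean norm of a vector and the spectral norm of a matrix.

\paragraph{The tangent space.}
Fix a $\mu$-incoherent $X$ as in \eqref{eq:X} and let $S=\sum_{i=1}^ru_i\otimes v_i\otimes w_i$.
Extend $\{u_i\},\{v_i\},\{w_i\}$ arbitrarily to orthonormal bases of $\R^n$.
Let $P$ be the orthogonal projector onto the span of those $u_a\otimes v_b\otimes w_c$ for which some element of $[r]$ is repeated in $(a,b,c)$.
By inclusion--exclusion,
\begin{equation}\label{eq:P}
  P=P_{12}+P_{13}+P_{23}-2P_{123}\,,
\end{equation}
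where the four projectors correspond to the triples with $a=b\le r$, with $a=c\le r$, with $b=c\le r$, and with $a=b=c\le r$.
Note that $P^\perp X=0$ and $\iprod{S,X}=\sum_i\lambda_i$.

\paragraph{The quantity $N(Z)$.}
For an $n$-by-$n$ matrix $A$, let $M(A)$ be the symmetric $n^2$-by-$n^2$ matrix with entries $M(A)_{bc,b'c'}=A_{bc'}A_{b'c}$.
Equivalently, $M(A)(y\otimes z)=Az\otimes A^\top y$.
It follows that, for all orthogonal $U$ and $V$,
\begin{equation}\label{eq:M}
  M(A)^2=AA^\top\otimes A^\top A\,,\qquad M(UAV^\top)=(U\otimes V)\,M(A)\,(U\otimes V)^\top\,.
\end{equation}
In particular $\norm{M(A)}=\norm A^2$.
For a tensor $Z$, define
\[
  N(Z)=\Big\lVert\sum_{a=1}^nM(Z_a)\Big\rVert^{1/2}\,.
\]
This quantity is invariant under an orthogonal change of basis in each of the three modes.
(A change in the first mode leaves the sum itself unchanged.)
The quadratic form of the sum at $y\otimes z$ equals $\sum_a(y^\top Z_az)^2$, so $\norm{Z_a}\le N(Z)$ for every $a$.

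\paragraph{Probabilistic tools.}
We use the following inequality both for matrices and for scalars.

\begin{fact}[matrix Bernstein {\cite[Theorem~1.6]{Tro12}}]\label{fact:bernstein}
Let $A_j$ be finitely many independent $d$-by-$d$ random matrices with $\E A_j=0$ and $\norm{A_j}\le L$.
Suppose $\sum_j\E A_jA_j^\top$ and $\sum_j\E A_j^\top A_j$ have norm at most $\nu$.
Then $\Pr[\norm{\sum_jA_j}\ge x]\le2d\exp(-x^2/(2\nu+2Lx/3))$ for all $x>0$.
In particular, if $d\le n^2$, then $\norm{\sum_jA_j}\le O(\sqrt{\nu\log n}+L\log n)$ with probability at least $1-n^{-10}$.
\end{fact}

The next lemma is standard \cite{LT91}. We include its proof for completeness.

\begin{lemma}[symmetrization and contraction]\label{lem:contraction}
Let $F\subseteq\R^d$ be bounded and nonempty.
Let $\delta_s\in\{0,1\}$ have mean $p$ and let $\sigma_s\in\{\pm1\}$ be uniform, all independent.
Then
\[
  \E\sup_{x\in F}\sum_s(p-\delta_s)|x_s|\le2\E\sup_{x\in F}\sum_s\sigma_s\delta_sx_s\,.
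\]
\end{lemma}

\begin{proof}
Let $\delta'$ be an independent copy of $\delta$.
By Jensen's inequality and the symmetry of $\delta'_s-\delta_s$, the left-hand side is at most
\[
  \E\sup_x\sum_s\sigma_s(\delta'_s-\delta_s)|x_s|\le2\E\sup_x\sum_s\sigma_s\delta_s|x_s|\,.
\]
We condition on $\delta$ and remove the absolute values one coordinate at a time.
This is possible because every bounded function $f$ on $F$ satisfies
\[
  2\E_{\sigma_s}\sup_x\big(f(x)+\sigma_s|x_s|\big)
  \le\sup_{x,y}\big(f(x)+f(y)+|x_s-y_s|\big)
  =2\E_{\sigma_s}\sup_x\big(f(x)+\sigma_sx_s\big)\,,
\]
where the last step uses the symmetry between $x$ and $y$.
\end{proof}

\section{Tensor completion algorithm}

In this section, we state the algorithm, give a deterministic condition on $\Omega$ under which it succeeds, and show that random sets satisfy the condition.

Call a matrix $Y$ on $\R^n\oplus(\R^n\otimes\R^n)$ \emph{admissible} if it is positive semidefinite and
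\begin{equation}\label{eq:swap}
  Y_{bc,b'c'}=Y_{bc',b'c}\qquad\text{for all $b,c,b',c'\in[n]$.}
\end{equation}
The \emph{tensor of $Y$} is its off-diagonal block, $X'_{abc}=Y_{a,bc}$.

\begin{algorithm}[degree-4 program of \cite{PS17}]\label{alg}\mbox{}\\
\textbf{Input:} a set $\Omega\subseteq[n]^3$ and the observed entries $X_\Omega$.\\
\textbf{Operation:} minimize $\frac12\Tr Y$ over admissible $Y$ whose tensor $X'$ satisfies $X'_\Omega=X_\Omega$.\\
\textbf{Output:} the tensor $X'$ of a minimizer.
\end{algorithm}

The matrix $Y^*=\sum_i\lambda_i\,(u_i,v_i\otimes w_i)(u_i,v_i\otimes w_i)^\top$ is admissible and its tensor is $X$.
So the optimal value is at most $\sum_i\lambda_i$.

\begin{definition}\label{def:detect}
Let $\theta$ be a tensor with positive entries $\theta_s\ge|S_s|$.
Put $\norm\Delta_\theta=\sum_s\theta_s|\Delta_s|$ and
\[
  \cK=\big\{\Delta\;:\;\norm\Delta_\theta\le1\text{ and }\iprod{Z,P^\perp\Delta}\le54\,N(Z)\text{ for all tensors }Z\big\}\,.
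\]
For $\gamma>0$, a set $\Omega$ is \emph{$(\theta,\gamma)$-detecting} if $\norm{\Delta_\Omega}_\theta\ge\gamma$ for every $\Delta\in\cK$ with $\norm\Delta_\theta=1$.
\end{definition}

Section~\ref{sec:recovery} shows that this property guarantees recovery.

\begin{theorem}\label{thm:recovery}
Let $\Omega$ be $(\theta,\gamma)$-detecting and let $\eta\ge0$.
If $Y$ is admissible with tensor $X'$ and $\frac12\Tr Y\le\sum_i\lambda_i+\eta$, then $\Delta=X'-X$ satisfies
\[
  \norm\Delta_\theta\le\max\big\{\eta,\ \norm{\Delta_\Omega}_\theta/\gamma\big\}\,.
\]
In particular, Algorithm~\ref{alg} outputs $X$.
\end{theorem}

Sections~\ref{sec:weights} and~\ref{sec:random} show that random sets have the property.

\begin{theorem}\label{thm:random}
In the setting of Theorem~\ref{thm:main}, there are $\theta$ and $\gamma$, not depending on $\Omega$, such that $\Omega$ is $(\theta,\gamma)$-detecting with probability at least $1-2^{-k}$.
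Moreover, $n^{-1.5}\le\theta_s\le\gamma$ for all $s$.
\end{theorem}

Theorem~\ref{thm:main} follows by combining these two statements.

\subsection{Detecting sets imply exact recovery}\label{sec:recovery}

The next lemma is the only place where the constraint \eqref{eq:swap} is used.

\begin{lemma}\label{lem:gap}
Let $Y$ be admissible with tensor $X'$. Then every tensor $Z$ satisfies
\[
  \iprod{Z,P^\perp X'}\le27\,N(Z)\cdot\big(\tfrac12\Tr Y-\iprod{S,X'}\big)\,.
\]
\end{lemma}

\begin{proof}
Admissibility, the trace and $N$ are invariant under orthogonal changes of basis in the three modes.
So we may assume that $\{u_i\},\{v_i\},\{w_i\}$ are all the coordinate basis.
Write $Y$ as the Gram matrix of vectors $x_a$ and $\phi_{bc}$, so that $X'_{abc}=\iprod{x_a,\phi_{bc}}$.
Put $\xi_a=x_a-\phi_{aa}$ for $a\le r$ and $\xi_a=x_a$ for $a>r$.
For $R\subseteq[n]^2$, let $\Phi(R)=\sum_{(b,c)\in R}\norm{\phi_{bc}}^2$.
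With $D=\{(i,i):i\le r\}$, expanding the squares gives
\begin{equation}\label{eq:gap}
  \Tr Y-2\iprod{S,X'}=\sum_a\norm{\xi_a}^2+\Phi([n]^2\setminus D)\,.
\end{equation}

Choose random sets $I,J,K\subseteq[n]$, treating different indices independently.
An index $i\le r$ joins exactly one of the three sets, chosen uniformly.
An index $i>r$ joins each set independently with probability $1/3$.
A triple lies in $I\times J\times K$ with probability $0$ if it repeats an element of $[r]$, and with probability $1/27$ otherwise.
Thus
\[
  \iprod{Z,P^\perp X'}=27\E\sum_{(a,b,c)\in I\times J\times K}Z_{abc}\iprod{x_a,\phi_{bc}}\,.
\]
It suffices to bound the sum, for each outcome $I,J,K$, by $\frac12N(Z)$ times \eqref{eq:gap}.
Below, $b,b'$ range over $J$ and $c,c'$ range over $K$.
With $I_0=I\cap[r]$, the sum equals
\begin{equation}\label{eq:two}
  \sum_{a\in I}\Big\langle\xi_a,\sum_{b,c}Z_{abc}\phi_{bc}\Big\rangle
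  +\sum_{a\in I_0}\sum_{b,c}Z_{abc}\iprod{\phi_{bc},\phi_{aa}}\,.
\end{equation}

For the first term, we expand the square, exchange the names $c$ and $c'$, and apply \eqref{eq:swap} to get
\[
  \sum_{a=1}^n\Big\lVert\sum_{b,c}Z_{abc}\phi_{bc}\Big\rVert^2
  =\sum_{b,c,b',c'}\Big(\sum_{a=1}^nZ_{abc'}Z_{ab'c}\Big)\iprod{\phi_{bc},\phi_{b'c'}}
  \le N(Z)^2\,\Phi(J\times K)\,.
\]
By Cauchy--Schwarz, the first term of \eqref{eq:two} is at most $\frac12N(Z)\big(\sum_a\norm{\xi_a}^2+\Phi(J\times K)\big)$.

For the second term, \eqref{eq:swap} gives $\iprod{\phi_{bc},\phi_{aa}}=\iprod{\phi_{ba},\phi_{ac}}$.
So this term is at most
\[
  \sum_{a\in I_0}\norm{Z_a}\Big(\sum_b\norm{\phi_{ba}}^2\Big)^{1/2}\Big(\sum_c\norm{\phi_{ac}}^2\Big)^{1/2}
  \le\tfrac12N(Z)\big(\Phi(J\times I_0)+\Phi(I_0\times K)\big)\,.
\]

No element of $[r]$ lies in two of the sets $I,J,K$.
Hence the rectangles $J\times K$, $J\times I_0$ and $I_0\times K$ are pairwise disjoint and avoid $D$.
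The two bounds therefore add up to at most $\frac12N(Z)$ times \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Suppose $\norm\Delta_\theta>\eta$.
Recall that $P^\perp X=0$, $\iprod{S,X}=\sum_i\lambda_i$ and $\theta_s\ge|S_s|$.
By Lemma~\ref{lem:gap}, every $Z$ satisfies
\[
  \iprod{Z,P^\perp\Delta}\le27\,N(Z)\big(\eta-\iprod{S,\Delta}\big)\le54\,N(Z)\,\norm\Delta_\theta\,.
\]
So $\Delta/\norm\Delta_\theta\in\cK$, and the detecting property gives $\norm{\Delta_\Omega}_\theta\ge\gamma\norm\Delta_\theta$.
For the output of Algorithm~\ref{alg}, the bound applies with $\eta=0$ and $\Delta_\Omega=0$, which shows $\Delta=0$.
\end{proof}

\subsection{Constructing the weights}\label{sec:weights}

We return to the original coordinates and put $\rho=r\mu^3/n^2$.
By incoherence, the diagonal entries of $P_{12},P_{13},P_{23}$ are at most $r\mu^2/n^2\le\rho$.
Since $P$ is a projector, \eqref{eq:P} gives
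\begin{equation}\label{eq:Pentries}
  \sum_tP_{st}^2=P_{ss}\le3\rho\,,\qquad|P_{st}|\le\sqrt{P_{ss}P_{tt}}\le3\rho\,.
\end{equation}
Call a nonnegative tensor \emph{$\beta$-flat} if each entry is at most $\beta n\rho^2$ and the sum along each line is at most $\beta\rho$.
The next lemma supplies the squares of our weights.

\begin{lemma}\label{lem:weights}
Suppose $\mu^2\le n$. There is a $4$-flat tensor $g$ such that, for all $s$,
\[
  g_s\ge S_s^2+\rho/n\qquad\text{and}\qquad\sum_tP_{st}^2\,g_t\le56\rho\,g_s\,.
\]
\end{lemma}

\begin{proof}
The tensor $f_s=S_s^2+\rho/n$ is $2$-flat.
Indeed, $S_s^2\le r^2\mu^3/n^3\le n\rho^2$ and $\rho/n\le n\rho^2$.
Also $\sum_aS_{abc}^2=\sum_{i\le r}v_{ib}^2w_{ic}^2\le\rho$ by orthonormality, and likewise in the other two directions.

Let $Q$ be the matrix with entries $Q_{st}=P_{st}^2$.
We claim that $Qh$ is $28\rho$-flat whenever $h$ is $1$-flat.
Given the claim, the $j$-th term of the series
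\[
  g=\sum_{j\ge0}\Big(\frac{Q}{56\rho}\Big)^jf
\]
is $2^{1-j}$-flat.
So $g$ is $4$-flat, and the identity $g=f+Qg/(56\rho)$ gives both inequalities.

It remains to prove the claim.
The bound on the entries of $Qh$ follows from \eqref{eq:Pentries}.
By \eqref{eq:P} and Cauchy--Schwarz, $Q\le7(Q_{12}+Q_{13}+Q_{23}+Q_{123})$ entrywise, where the four matrices are the entrywise squares of the four projectors.
By symmetry, it suffices to show that $Q_{12}h$ and $Q_{123}h$ have line sums at most $\rho^2$.
We have
\[
  (Q_{12}h)_{abc}=\sum_{a',b'}\kappa_{ab,a'b'}^2\,h_{a'b'c}\,,\qquad\text{where }\kappa_{ab,a'b'}=\sum_{i\le r}u_{ia}v_{ib}u_{ia'}v_{ib'}\,.
\]
Each case now follows by multiplying two bounds:
\begin{itemize}
\item To sum $Q_{12}h$ over $c$, use $\sum_ch_{a'b'c}\le\rho$ and $\sum_{a',b'}\kappa_{ab,a'b'}^2=\sum_{i\le r}u_{ia}^2v_{ib}^2\le\rho$.
\item To sum $Q_{12}h$ over $a$, use $\sum_a\kappa_{ab,a'b'}^2=\sum_{i\le r}v_{ib}^2u_{ia'}^2v_{ib'}^2\le\rho/n$ and $\sum_{a',b'}h_{a'b'c}\le n\rho$.
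The sum over $b$ is symmetric.
\item To sum $Q_{123}h$ along a line $\ell$, use $\sum_{s\in\ell}(P_{123})_{st}^2\le r\mu^5/n^5\le\rho/n^2$, which follows from orthonormality in the same way, and $\sum_th_t\le n^2\rho$.\qedhere
\end{itemize}
\end{proof}

\subsection{Random sets are detecting with high probability}\label{sec:random}

We need one random matrix estimate, which we prove in Section~\ref{sec:norm}.

\begin{lemma}\label{lem:norm}
Let $0<\e\le1/\log n$.
Let $W$ be a tensor with independent, symmetrically distributed entries such that $|W_s|\le\e$ for all $s$ and $\sum_{s\in\ell}\E W_s^2\le\e/\sqrt n$ for all lines $\ell$.
Then $\E N(W)^2\le O(\e\log^2n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $c_0\in(0,1)$ be a small absolute constant and put
\[
  \e=c_0/\log^2n\,,\qquad p=4\rho\sqrt n/\e\,,\qquad C=16/c_0\,.
\]
The hypothesis on $m$ reads $m\ge4kpn^3$.
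Since $m\le n^3$, we have $p\le1$ and hence $\mu^2\le n$.
Take $g$ from Lemma~\ref{lem:weights} and set $\theta_s=\sqrt{g_s}$ and $\gamma=p/2$.
Then $\theta_s\ge|S_s|$ and
\[
  n^{-1.5}\le\sqrt{\rho/n}\le\theta_s\le2\rho\sqrt n=\e p/2\le\gamma\,.
\]

\emph{Constant success probability.}
Let $\Omega_0$ contain each triple independently with probability $p$, and let $\delta_s$ be the indicator of $s\in\Omega_0$.
Consider
\[
  G=\sup_{\Delta\in\cK}\Big(\norm\Delta_\theta-\tfrac1p\norm{\Delta_{\Omega_0}}_\theta\Big)\,,
\]
which is nonnegative because $0\in\cK$.
If $G\le1/2$, then $\Omega_0$ is $(\theta,\gamma)$-detecting.
Let $W_s=\sigma_s\delta_s\theta_s/p$, where the $\sigma_s$ are independent uniform signs.
We apply Lemma~\ref{lem:contraction} to the vectors $(\theta_s\Delta_s/p)_s$ and write $\iprod{W,\Delta}=\iprod{PW,\Delta}+\iprod{W,P^\perp\Delta}$.
By the definition of $\cK$,
\begin{equation}\label{eq:rademacher}
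  \E G\le2\E\sup_{\Delta\in\cK}\iprod{W,\Delta}\le2\E\max_s\frac{|(PW)_s|}{\theta_s}+108\E N(W)\,.
\end{equation}

We have $|W_s|\le\e$.
The variances $\E W_s^2=g_s/p$ sum to at most $4\rho/p=\e/\sqrt n$ along each line.
So Lemma~\ref{lem:norm} gives $\E N(W)\le O(\sqrt\e\log n)$.

Next, $(PW)_s/\theta_s=\sum_tP_{st}W_t/\theta_s$ is a sum of independent terms with mean zero.
By Lemma~\ref{lem:weights}, its variance is $\sum_tP_{st}^2g_t/(pg_s)\le56\rho/p\le14\e$.
The bound on line sums gives $g_t\le4\rho\le4ng_s$.
So by \eqref{eq:Pentries}, each term has absolute value at most $3\rho\cdot2\sqrt n/p\le2\e$.
By Fact~\ref{fact:bernstein} and a union bound, the maximum in \eqref{eq:rademacher} is $O(\sqrt{\e\log n})$ with probability at least $1-n^{-7}$.
It never exceeds $2\e n^3$, so its expectation is also $O(\sqrt{\e\log n})$.

Altogether $\E G\le O(\sqrt{c_0})$, which is at most $1/4$ if $c_0$ is small enough.
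By Markov's inequality, $\Omega_0$ is $(\theta,\gamma)$-detecting with probability at least $1/2$.

\emph{Amplification.}
Every superset of a detecting set is detecting.
So the union $\Omega'$ of $k+1$ independent copies of $\Omega_0$ is detecting with probability at least $1-2^{-k-1}$.
Since $m\ge2(k+1)pn^3$ and $pn^3\ge4$, the Chernoff bound gives
\[
  \Pr\big[|\Omega'|>m\big]\le\exp\big(-(k+1)pn^3/3\big)\le2^{-k-1}\,.
\]
If $|\Omega'|\le m$, add uniformly random triples to $\Omega'$ until it has size $m$.
Otherwise draw a fresh uniform set of size $m$.
By symmetry, the result is a uniformly random set of size $m$, and it is detecting with probability at least $1-2^{-k}$.
\end{proof}

\section{Matrix norm bound}\label{sec:norm}

In this section, we prove Lemma~\ref{lem:norm}.
We apply Fact~\ref{fact:bernstein} first within each slice and then across the slices.
Sign symmetry makes the mean and the variance diagonal matrices, so that both can be read off from the line sums.

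\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Write the slice $W_a$ as a sum of $n^2$ independent matrices with one entry each, and apply Fact~\ref{fact:bernstein} with $L=\nu=\e$.
For some $\tau=O(\sqrt{\e\log n})$, we get $\norm{W_a}\le\tau$ with probability at least $1-n^{-10}$.
Let $M_a=M(W_a)$ if $\norm{W_a}\le\tau$, and let $M_a=0$ otherwise.
The matrices $M_a$ are independent and symmetric, and $\norm{M_a}\le\tau^2$.

Let $U$ and $V$ be diagonal sign matrices.
The map $W_a\mapsto UW_aV$ preserves both the distribution and the norm of $W_a$.
By \eqref{eq:M}, the matrices $\E M_a$ and $\E M_a^2$ are therefore invariant under conjugation by every such $U\otimes V$.
Any given off-diagonal entry changes sign under one of these conjugations, so both matrices are diagonal.

Their diagonal entries are nonnegative and satisfy $(\E M_a)_{bc,bc}\le\E W_{abc}^2$ and, by \eqref{eq:M},
\[
  (\E M_a^2)_{bc,bc}\le\E\Big[\sum_{c'}W_{abc'}^2\cdot\sum_{b'}W_{ab'c}^2\Big]
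  \le\frac{\e^2}n+\E W_{abc}^4\le\frac{\e^2}n+\e^2\E W_{abc}^2\,.
\]
The middle step uses that the two sums share only the entry $W_{abc}$.
Summing over $a$ gives
\[
  \Big\lVert\sum_a\E M_a\Big\rVert\le\e\,,\qquad\Big\lVert\sum_a\E M_a^2\Big\rVert\le2\e^2\,.
\]
Since $\E(M_a-\E M_a)^2\preceq\E M_a^2$, Fact~\ref{fact:bernstein} applies to the matrices $M_a-\E M_a$ with $L=2\tau^2$ and $\nu=2\e^2$.
So with probability at least $1-(n+1)n^{-10}$, we have $M_a=M(W_a)$ for all $a$ and
\[
  N(W)^2=\Big\lVert\sum_aM_a\Big\rVert\le\e+O\big(\e\sqrt{\log n}+\tau^2\log n\big)=O(\e\log^2n)\,.
\]
In every outcome $N(W)^2\le\sum_a\norm{W_a}^2\le n^3\e^2$.
Hence the exceptional event adds at most $\e$ to the expectation.
\end{proof}

\appendix

\section{Finite precision and noise}\label{sec:precision}

In this section, we justify the two remarks after Theorem~\ref{thm:main}.
We assume that $\Omega$ is $(\theta,\gamma)$-detecting with $n^{-1.5}\le\theta_s\le\gamma$, as provided by Theorem~\ref{thm:random}.

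\paragraph{Running time.}
We use the following guarantee of the ellipsoid method (see \cite{GLS88} and \cite[Theorem~1.1]{dKV16}).
Consider a semidefinite program with rational data and a known rational feasible point $Y_0$.
Suppose that, within the affine space defined by the equality constraints, the feasible region contains the Frobenius ball of radius $1$ around $Y_0$ and lies in the ball of radius $R$.
Then a feasible point with value within $\eta$ of the optimum can be found in time polynomial in the size of the data and of $Y_0$, in $\log R$, and in $\log(1/\eta)$.

Suppose the entries of $X$ are fractions whose numerators and denominators have absolute value at most $2^B$, for a given $B$.
Let $Y_0$ have off-diagonal block $X_\Omega$ and diagonal blocks $(n^22^B+1)\Id$.
Then $Y_0$ is feasible for Algorithm~\ref{alg} and $Y_0\succeq\Id$.
The additional constraint $\Tr Y\le2\Tr Y_0$ does not change the optimum, and with it the hypotheses above hold for $R=3\Tr Y_0$.

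Take $\eta=n^{-2}2^{-2B-1}$.
By Theorem~\ref{thm:recovery}, every entry of the computed tensor is within $n^{1.5}\eta<2^{-2B-1}$ of the corresponding entry of $X$.
Distinct fractions with denominators at most $2^B$ differ by at least $2^{-2B}$.
So rounding each entry to the nearest such fraction, which continued fractions do in polynomial time \cite{GLS88}, returns $X$ exactly.

\paragraph{Noise.}
Suppose each observed value is within $\zeta$ of the true entry.
In Algorithm~\ref{alg}, require only that $X'$ be within $\zeta$ of each observed value.
Then $Y^*$ is still feasible, and every minimizer has $|\Delta_s|\le2\zeta$ for $s\in\Omega$.
Theorem~\ref{thm:recovery} with $\eta=0$ gives $\norm\Delta_\theta\le2n^3\zeta$, and therefore $\sum_s|X'_s-X_s|\le2n^{4.5}\zeta$.

\end{document}
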